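# A Sharp Worst-Case Price for Not Knowing the Nonuniform Majorizer in Deterministic Matrix-Free Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Momentum methods with nonuniform separable quadratic surrogates have cost error $O(Q/k^2)$ after $k$ projections, where $Q$ is the squared initial error in the best surrogate metric. That metric depends on the unknown solution. This paper determines how closely the bound can be approached by deterministic algorithms that access a nonnegative system matrix only through forward and back projections. For problems of size $N$, let $\Lambda=\log N/\log\log N$. For large $N$, and for $k$ between a constant multiple of $\Lambda$ and $N^{1/3}$, the optimal worst-case error is $\Theta(\Lambda^2Q/k^2)$. The lower bound holds for noiseless nonnegative least squares. The matching algorithm allows noise, smooth convex regularization and any nonnegative initial image. The worst case is over general nonnegative matrices, not a particular scanner geometry.**

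***Index Terms*—Computed tomography (CT), diagonal majorizers, lower bounds, matrix-vector complexity, momentum, nonnegative least squares, separable quadratic surrogates.**

## I. Introduction

Iterative X-ray CT reconstruction spends most of its time on forward and back projections. Kim, Ramani and Fessler [1] reduced this cost by combining ordered subsets (OS), separable quadratic surrogates (SQS) [2] and Nesterov's momentum. Following [3], they choose the diagonal majorizer that minimizes their convergence bound [1, Sec. V-E]. Without subsets, the resulting bound is $O(Q/k^2)$, with $Q$ defined in (3) below.

The optimal majorizer requires the distance from each voxel to its converged value, which [1, Sec. V-F] estimates with an edge detector. A poor estimate can enlarge the bound by a power of the problem size. One might instead hope to learn the majorizer during the iterations and lose only a constant factor.

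We show that no deterministic algorithm based on projections can do so uniformly over nonnegative system matrices. For problems of size $N$, and in the range of $k$ given in Corollary 1, the unavoidable loss has order $(\log N/\log\log N)^2$. We also give an algorithm that loses no more than this.

The classical $1/k^2$ lower bounds [4], [5], and the recent randomized bounds for linear systems [6], measure difficulty in a fixed Euclidean metric. They do not detect a loss of this kind. Diakonikolas and Kornowski [7] prove matrix-vector lower bounds with positive matrices for packing and covering programs, tight up to a logarithmic factor.

For nonnegative least squares with a nonnegative matrix, the closest work is that of Diakonikolas, Li, Padmanabhan and Song [8]. Their method reaches relative error $\epsilon$ in expectation with $O(\log N+\epsilon^{-1/2})$ passes of randomized, sequential coordinate updates. They also note that [9] gives $\tilde O(1/\epsilon)$ passes. Our Corollary 2 identifies the deterministic matrix-vector complexity of this problem as $\Theta(\epsilon^{-1/2}\log N/\log\log N)$ for large $N$ and $N^{-1/2}\le\epsilon\le10^{-3}$. In this model the dimension factor must multiply $\epsilon^{-1/2}$.

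Our lower bound uses the chain and resisting-oracle arguments of [4], [5], together with a vertex argument familiar from discrepancy theory [10]. Its geometrically shrinking voxel sets are inspired by the distributed lower bound of Kuhn, Moscibroda and Wattenhofer [11]; see [12] for a matching $\log/\log\log$ algorithm in that setting. Our algorithm draws on exponentiated gradients [13], dual averaging [14], coordinatewise adaptation [15], gradient clipping [16] and gradient sliding [17].

Section II defines the problem and the computational model. Section III proves the lower bound, and Section IV presents the algorithm. Section V combines them, and Section VI discusses their scope.

## II. Problem

### A. Cost Function

Consider the penalized weighted least squares (PWLS) problem
$$\min_{x\ge0}\ \Psi(x)\triangleq\tfrac12\|y-Ax\|_W^2+\sum_r\psi_r([Cx]_r).\tag{1}$$
Here $A$ is entrywise nonnegative, $W$ is diagonal and nonnegative, and each $\psi_r$ is convex with an $\omega_r$-Lipschitz derivative, $\omega_r>0$. The regularizer may be absent. Stacking $W^{1/2}A$ and $\operatorname{diag}\{\sqrt{\omega_r}\}C$ into a matrix $B$ gives $\Psi(x)=h(Bx)$, where $h$ is convex with a 1-Lipschitz gradient.

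The problem has *size at most $N$* if $B$ has at most $N$ rows and at most $N$ columns. We assume that $B$ has no zero column and that a minimizer $\hat x$ exists. Given an initial image $x^{(0)}\ge0$, put $\hat u=|x^{(0)}-\hat x|$. Absolute values, positive parts $[\cdot]_+$ and vector inequalities are entrywise. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_D^2=x^\top Dx$.

### B. Nonuniform SQS Majorizers

For $u>0$, the Cauchy–Schwarz inequality in each row gives
$$\|Bx\|^2\le\big\||B||x|\big\|^2\le\|x\|_{D(u)}^2,\qquad D(u)\triangleq\operatorname{diag}\left\{\frac{[\,|B|^\top|B|u\,]_j}{u_j}\right\}.\tag{2}$$
With this majorizer and one subset, $n$ momentum iterations have cost error at most $2\|\hat u\|_{D(u)}^2/(n(n+1))$ [1, Lemma 1]. By (2), and by letting $u$ decrease to $\hat u$,
$$Q\triangleq\inf_{u>0}\|\hat u\|_{D(u)}^2=\big\||B|\hat u\big\|^2.\tag{3}$$
This is the choice in [1, eqs. (25), (26)]. If $B\ge0$, then $Q$ is also the infimum of $\|\hat u\|_D^2$ over all diagonal $D\succeq B^\top B$.

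A majorizer fixed in advance can be far from optimal. If $B$ is one row of $N$ ones, every diagonal majorizer has an entry of at least $N$. The corresponding unit vector $\hat u$ has $Q=1$.

For $\Psi(x)=\frac12\|Ax-y\|^2$ and $x^{(0)}=0$, complementary slackness gives
$$Q=\|A\hat x\|^2=2(\Psi(0)-\Psi(\hat x)).\tag{4}$$

### C. Projection Algorithms

A *projection algorithm* is deterministic and receives all problem data except $A$. It may request products $Ax$ or $A^\top r$, for arbitrary real vectors chosen from its previous answers. Each product counts as one projection, and all other computation is free.

No span assumption is made. The model includes adaptive preconditioning, multiplicative updates, line searches and restarts.

## III. Lower Bound

*Theorem 1:* Let $k,T\ge1$ be integers, and put $m=\lceil(k+1)/T\rceil$. For every projection algorithm using at most $k$ projections, there are a square matrix $A\ge0$ of order at most $20k^2(T+1)^{T+1}$ and an image $\hat x\ge0$ with the following property. For $y=A\hat x\ne0$, $\Psi(x)=\frac12\|Ax-y\|^2$ and $x^{(0)}=0$, the output $x$ satisfies
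$$\Psi(x)-\Psi(\hat x)\ge\frac{Q}{1024\,m^2}.\tag{5}$$

The construction hides a chain of $mT$ links and reveals one link per projection. All but $m$ of the links are made about $T$ times stiffer, so the residual is as large as for a chain of length $m$. Keeping $A$ nonnegative costs a factor $T+1$ in the number of voxels for each link within a block.

### A. Vectors Invisible to Previous Projections

*Lemma 1:* Given $q$ vectors, a nonempty set $\mathcal S$ of coordinates and a number $H\ge1$, there is a vector supported on $\mathcal S$ that is orthogonal to the given vectors, has sum zero, has entries in $[-1,H]$, and has at least
$$\frac{|\mathcal S|}{H+1}-(q+1)$$
entries equal to $H$.

*Proof:* The support, orthogonality, sum and range conditions define a bounded polytope containing zero. At a vertex, at most $q+1$ coordinates in $\mathcal S$ lie strictly between their bounds. Suppose $a$ coordinates equal $H$. Adding one to each coordinate in $\mathcal S$ and summing gives $|\mathcal S|\le(H+1)(a+q+1)$. ∎

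### B. Construction of the System Matrix

Put $L=mT$ and $P=5L(T+1)^T$. Take $m$ blocks of $P$ voxels and $m$ groups of $P$ rays, both indexed by $g=0,\dots,m-1$. Since $m\le2k$, the order $mP$ satisfies the stated bound.

Let $A_0$ have entry 4 between a voxel of block $g$ and a ray of group $g$ or $g+1$, and entry zero elsewhere. We construct
$$A=A_0+\sum_{\ell=1}^{L}(e_{\ell-1}-e_\ell)\phi_\ell^\top,\qquad e_L=0.\tag{6}$$

For $0\le\ell<L$, let $H_\ell=1$ if $T$ divides $\ell$, and $H_\ell=T$ otherwise. The sinogram $e_\ell$ will be the negative of a vector from Lemma 1, with $H=H_\ell$ and support in group $\lfloor\ell/T\rfloor$. Its entries therefore lie in $[-H_\ell,1]$.

Choose $e_0$ first, with $q=0$. Give the algorithm $y=y_0+e_0$, where $y_0$ equals 4 on group 0 and 8 on the other groups.

Write the $\ell$th request as a pair $(x_\ell,r_\ell)$, one member of which is zero. After the algorithm stops, let $x_\ell$ be its output and $r_\ell=0$. Because $L>k$, the vector $x_L$ is the output. Let $\mathcal S_{g,0}$ be block $g$. At step $\ell=gT+t$, $1\le t\le T$, do the following.

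1. Apply Lemma 1 on $\mathcal S_{g,t-1}$, with $H=T$ and the vectors $x_1,\dots,x_\ell$. Divide the result by $T$ to obtain $\phi_\ell$, whose entries lie in $[-1/T,1]$. Put $\mathcal S_{g,t}=\{j:[\phi_\ell]_j=1\}$.
2. If $\ell<L$, choose $e_\ell$ orthogonal to $r_1,\dots,r_\ell$ and $e_0,\dots,e_{\ell-1}$.
3. Answer the request using (6), with the sum truncated after term $\ell$.

Every later term annihilates $x_\ell$ on the right and $r_\ell^\top$ on the left. Thus all answers agree with the final matrix.

Each use of Lemma 1 has $q+1\le2L$. By induction,
$$|\mathcal S_{g,t}|\ge P/(T+1)^t-4L>0,$$
so the construction can be completed. Since $P/(H_\ell+1)\ge5L$, the lemma also gives
$$\|e_\ell\|^2\ge\frac{H_\ell^2P}{2(H_\ell+1)}\ge\frac{H_\ell P}{4}.\tag{7}$$

### C. Proof of Theorem 1

We first check that $A\ge0$. For $j\in\mathcal S_{g,t}\setminus\mathcal S_{g,t+1}$ with $t<T$, column $j$ of $A-A_0$ telescopes to
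$$e_{gT}-(1-\phi)e_{gT+t}-\phi\,e_{gT+t+1},\qquad \phi=[\phi_{gT+t+1}]_j\in[-1/T,1].$$
The three terms are entrywise at least $-1$, $-2$ and $-1$, respectively. For $j\in\mathcal S_{g,T}$, the column is $e_{gT}-e_{(g+1)T}\ge-2$. In both cases its support lies in groups $g$ and $g+1$, where the column of $A_0$ equals 4. Hence $A\ge0$. No column vanishes, because $A$ and $A_0$ have the same column sums.

Let $\hat x$ equal 1 at one voxel of each $\mathcal S_{g,T}$ and zero elsewhere. Then $\phi_\ell^\top\hat x=1$ for every $\ell$, so $A\hat x=y_0+e_0=y$. Consequently,
$$Q=\|y\|^2\le16P+64(m-1)P+P\le64mP.$$

For the output $x$, put $\alpha_0=1$ and $\alpha_\ell=\phi_\ell^\top x$ for $\ell\ge1$. Step 1 ensures $\alpha_L=0$. By (6),
$$Ax-y=A_0(x-\hat x)+\sum_{\ell=0}^{L-1}(\alpha_{\ell+1}-\alpha_\ell)e_\ell.$$
The first term is constant on each ray group, so all terms on the right are mutually orthogonal. The differences $\alpha_{\ell+1}-\alpha_\ell$ sum to $-1$. Cauchy–Schwarz and (7) now give
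$$\|Ax-y\|^2\ge\left(\sum_{\ell=0}^{L-1}\|e_\ell\|^{-2}\right)^{-1}\ge\left(\frac{4m}{P}\Big(1+\frac{T-1}{T}\Big)\right)^{-1}\ge\frac{P}{8m}.$$
Together with the bound on $Q$, this proves (5). ∎

### D. Ordered Subsets and Strict Convexity

Stack $M$ copies of $A/\sqrt M$ and $y/\sqrt M$, and use the copies as subsets. The cost and $Q$ are unchanged, and the subsets are exactly balanced. Each subset projection is one product with $A$. Thus (5) also holds for deterministic OS algorithms with perfect subset balance. In that case $k$ counts subset projections, including those used for initialization, and the size bound applies to each subset.

Nonuniqueness of the minimizer is also inessential. Adding $P\|x\|^2/(32m^2)$ makes the cost strictly convex, with minimum at most $P/(32m)$. By (4) for the augmented matrix, $Q\le\|y\|^2$ still holds. Hence (5) remains true with 2048 in place of 1024.

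## IV. An Algorithm Attaining the Lower Bound

We return to the general problem (1), and symbols local to Section III are now reused. Fix $N\ge2$ and a number $K\ge1$ of outer iterations. Let $T$ be the least integer satisfying
$$T\ge256,\qquad T^{T/8}\ge5N^4K^2.$$
Put $\beta=T^{1/8}\ge2$, $S=8T$ and $\alpha=1/S$. As $NK$ grows, $T=O(\log(NK)/\log\log(NK))$.

*Theorem 2:* For every problem (1) of size at most $N$ and every $x^{(0)}\ge0$, the algorithm below uses $O(KT)$ projections and returns $x\ge0$ with
$$\Psi(x)-\Psi(\hat x)\le C_0\,Q/K^2,$$
where $C_0$ is an absolute constant. It requires no estimate of $\hat u$ or $Q$.

### A. Initialization

Let $\mu=|B|^\top\mathbf 1$ and $D_0=N\operatorname{diag}\{\mu_j^2\}$. This is a majorizer because $\|Bx\|\le\mu^\top|x|\le\|x\|_{D_0}$. Also,
$$\mu^\top\hat u\le\sqrt{NQ},\qquad\|\hat u\|_{D_0}\le N\sqrt Q.$$
Compute
$$x^\circ=[x^{(0)}-D_0^{-1}\nabla\Psi(x^{(0)})]_+,\qquad\delta=\|x^\circ-x^{(0)}\|_{D_0},\qquad R=\delta N^{3/2}K^2.$$
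If $\delta=0$, return $x^\circ$. Majorization, convexity and optimality of the projected step give
$$0\le\Psi(x^\circ)-\Psi(\hat x)\le\delta N\sqrt Q-\delta^2/2.$$
If $\sqrt Q\ge\delta NK^2$, then $x^\circ$ already has error at most $Q/K^2$. The output will be at least as good as $x^\circ$, so the analysis may assume the opposite inequality. Since also $\delta\le2N\sqrt Q$, we have
$$\mu_j\hat u_j\le R\le2N^{5/2}K^2\sqrt Q.\tag{8}$$

Write images as $x^{(0)}+v^+-v^-$, with
$$0\le v_j^+\le R/\mu_j,\qquad0\le v_j^-\le\min\{R/\mu_j,x_j^{(0)}\}.$$
All such images are nonnegative. Denote this box by $0\le v\le b$, where $v=(v^+,v^-)$, and define
$$F=[B,-B],\qquad G=|F|,\qquad f(v)=h(Bx^{(0)}+Fv),\qquad\varepsilon=\frac{b}{\beta^T-1}.$$
Delete any coordinate with $b_j=0$, together with its columns in $F$ and $G$.

By (8), the positive and negative parts of $\hat x-x^{(0)}$ form a minimizer $v^*$ of $f$ on the box. Moreover,
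$$\|Fv^*\|\le\|Gv^*\|=\sqrt Q,\qquad\|G\varepsilon\|\le\frac{2NR}{\beta^T-1}\le\sqrt Q.\tag{9}$$

### B. Proposed Iteration

In Table I, the vector $u_\tau=v_\tau+\varepsilon$ acts as a running estimate of the unknown distances. Clipping by $d_\tau$ lets it grow by at most a factor $\beta$ per step. The term $e_\tau$ pushes down voxels on rays where $Gu_{\tau-1}$ is large.

**TABLE I. MOMENTUM WITH ADAPTIVE NONUNIFORM WEIGHTS** (lines 8–10 act entrywise)

| Line | Operation |
|---|---|
| 1 | Initialize $v_0=\theta_0=c_0=x_{-1}=0$, $s_0=\beta^{-3}G\varepsilon$, $w_0=G^\top s_0$. |
| 2 | **for** $n=0,\dots,K$ |
| 3 | $\quad a_n=\max\{n,1\}/8,\quad\lambda_n=\min\{1,2/(n+1)\}$ |
| 4 | $\quad z_n=(1-\lambda_n)x_{n-1}+\lambda_nc_n,\quad g_n=a_n\nabla f(z_n),\quad p=0$ |
| 5 | $\quad$ **for** $\tau=nS+1,\dots,(n+1)S$ |
| 6 | $\qquad q_\tau=(1-\alpha)p+\alpha(v_{\tau-1}-c_n),\quad\xi_\tau=F^\top Fq_\tau$ |
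| 7 | $\qquad r_\tau=[\beta^{-3}Gu_{\tau-1}-s_{\tau-1}]_+,\quad s_\tau=s_{\tau-1}+r_\tau/T,\quad e_\tau=G^\top r_\tau$ |
| 8 | $\qquad\gamma_\tau=g_n+\xi_\tau+e_\tau,\quad d_\tau=[-\gamma_\tau-w_{\tau-1}]_+\,\mathbf 1\{v_{\tau-1}<b\}$ |
| 9 | $\qquad\theta_\tau=[\theta_{\tau-1}-\gamma_\tau-d_\tau]_+,\quad w_\tau=w_{\tau-1}+(d_\tau+e_\tau)/T$ |
| 10 | $\qquad v_\tau=\varepsilon\,(\beta^{\min\{\theta_\tau/w_\tau,\,T\}}-1)$ |
| 11 | $\qquad p\leftarrow(1-\alpha)p+\alpha(v_\tau-c_n)$ |
| 12 | $\quad\bar v_n=\alpha\sum v_\tau,\quad c_{n+1}=c_n+\frac\alpha2\sum q_\tau$, summing over this inner loop |
| 13 | $\quad x_n=(1-\lambda_n)x_{n-1}+\lambda_n\bar v_n$ |
| 14 | Return whichever of $x^\circ$ and $x^{(0)}+x_K^+-x_K^-$ has smaller cost. |

The weights $w_\tau$ are positive, and $v_\tau$ and $x_n$ stay in the box. Each inner step uses one product with each of $F,F^\top,G,G^\top$. Because $A\ge0$, these require four projections.

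### C. Convergence Rate

Write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$. Define
$$\rho(v)=\nabla h(Bx^{(0)}+Fv),\qquad\nu=\nabla f(v^*)/8,\qquad\Delta_\tau=v_\tau-v_{\tau-1},$$
$$\zeta_n=a_{n-1}(\rho(z_n)-\rho(z_{n-1})),\qquad E=\sum_{n=1}^K\|\zeta_n\|^2+\alpha\sum_\tau\|Fq_\tau\|^2.$$
Put $m_\tau=G^\top s_\tau$, and let $\bar s$ and $\bar m$ be the final values of $s_\tau$ and $m_\tau$. Finally, set
$$J_{\tau j}=\frac{m_{\tau-1,j}\Delta_{\tau j}^2}{u_{\tau-1,j}},\qquad\mathcal G=\sum_{\tau,j}\Big(e_{\tau j}u_{\tau j}+\frac{J_{\tau j}}{2\beta^2}\Big),$$
$$\mathcal R=\alpha\sum_\tau\big\langle g_{n(\tau)}+\xi_\tau-\nu\mathbf 1\{\tau\le S\},\,v_\tau-v^*\big\rangle,$$
where $n(\tau)$ is the outer iteration containing step $\tau$.

The following lemmas describe the momentum steps, the voxel updates and the ray updates, respectively.

*Lemma 2:* The iterates satisfy
$$\frac{K^2}{16}(f(x_K)-f(v^*))+\frac E5\le\mathcal R+\frac{\alpha^2}{2}\sum_\tau\|F\Delta_\tau\|^2+2Q.$$

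*Proof:* See Appendix A. ∎

*Lemma 3:* We have $u_\tau\le\beta u_{\tau-1}$ at every step, and
$$\mathcal R+\alpha\mathcal G\lesssim\sqrt Q\,\big(\sqrt E+\sqrt Q+\|\bar s\|\big).$$

*Proof:* See Appendix B. ∎

*Lemma 4:* We have
$$\sum_\tau\|F\Delta_\tau\|^2\le9T\mathcal G,\qquad T(\|\bar s\|^2-\|s_0\|^2)\le16\mathcal G.$$

*Proof:* See Appendix C. ∎

*Proof of Theorem 2:* By Lemma 4, the term involving $\Delta_\tau$ in Lemma 2 is at most $9\alpha\mathcal G/16$. By Lemma 4 and (9),
$$\tfrac7{16}\alpha\mathcal G\ge\tfrac7{2048}(\|\bar s\|^2-Q).$$
Combining Lemmas 2 and 3 therefore gives
$$\frac{K^2}{16}(f(x_K)-f(v^*))+\frac E5+\frac7{2048}\|\bar s\|^2\lesssim Q+\sqrt{QE}+\sqrt Q\,\|\bar s\|.$$
Young's inequality absorbs the last two terms, leaving $K^2(f(x_K)-f(v^*))\lesssim Q$. ∎

## V. The Optimal Rate

Let $\mathcal E_N(k)$ be the infimum of all $c$ for which some projection algorithm guarantees $\Psi(x)-\Psi(\hat x)\le cQ$, with $x\ge0$ and at most $k$ projections. The guarantee must cover all problems (1) of size at most $N$ and all $x^{(0)}\ge0$. Put $\Lambda=\log N/\log\log N$.

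*Corollary 1:* There is an absolute constant $C_1$ such that, for sufficiently large $N$ and $C_1\Lambda\le k\le N^{1/3}$,
$$\mathcal E_N(k)=\Theta\left(\frac{\Lambda^2}{k^2}\right).$$

*Proof:* In Theorem 1, take the largest $T$ with $20(T+1)^{T+1}\le N^{1/3}$. Then $T=\Theta(\Lambda)$, the matrix has order at most $N$, and $m=O(k/\Lambda)$. This gives the lower bound.

For $K\le N$, Theorem 2 uses $O(K\Lambda)$ projections. If $C_1$ is large enough, the budget permits an integer $K\ge1$ of order $k/\Lambda$. This gives the upper bound. ∎

*Corollary 2:* Consider minimizing $\Psi(x)=\frac12\|Ax-y\|^2$ over $x\ge0$, where $A\ge0$ has size at most $N$. For sufficiently large $N$ and $N^{-1/2}\le\epsilon\le10^{-3}$, the deterministic worst-case number of projections needed for
$$\Psi(x)-\Psi(\hat x)\le\epsilon\,(\Psi(0)-\Psi(\hat x))$$
is $\Theta(\Lambda/\sqrt\epsilon)$.

*Proof:* The upper bound follows from (4) and Theorem 2. For the lower bound, take the value of $T$ used with Theorem 1 in the preceding proof, $m=\lfloor1/(23\sqrt\epsilon)\rfloor\ge1$ and $k=mT-1$. For large $N$, we have $1\le k\le N^{1/3}$. By (4) and (5), the relative error is at least $1/(512m^2)>\epsilon$. ∎

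## VI. Conclusion and Discussion

The bound obtained from the optimal nonuniform majorizer in [1] cannot be attained uniformly by deterministic projection algorithms. In the range of Corollary 1, the optimal loss has order $(\log N/\log\log N)^2$ in cost error, or $\log N/\log\log N$ in projections. The lower bound persists with noiseless data and exactly balanced subsets.

The hard matrices are not claimed to be line-integral matrices, so the result does not contradict the empirical success of edge-based estimates in CT. It shows that a better uniform guarantee must use something more, such as the scanner geometry, direct access to matrix entries or randomization. We have not determined the randomized complexity.

Table I is designed to establish the optimal order. Its constants are large, and we have not tested it numerically.

## Appendix A: Proof of Lemma 2

Fix an outer iteration $n$. In this paragraph and the next, sums over $\tau$ run over its inner loop. Put
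$$U_n=\alpha\sum_\tau\|Fq_\tau\|^2,\qquad V_n=\|F(\bar v_n-c_n)\|^2.$$
Let $p_0=0,p_1,\dots,p_S$ be the successive values of $p$. For $\tau=nS+i$, we have $p_i-q_\tau=\alpha\Delta_\tau$ and $\alpha(v_\tau-c_n)=p_i-(1-\alpha)p_{i-1}$. Hence
$$\alpha\langle\xi_\tau,v_\tau-c_n\rangle\ge\tfrac\alpha2\|Fq_\tau\|^2+\tfrac12\|Fp_i\|^2-\tfrac{1-\alpha}2\|Fp_{i-1}\|^2-\tfrac{\alpha^2}2\|F\Delta_\tau\|^2.$$
The terms involving $p$ sum to $\frac12\|Fp_S\|^2+\frac\alpha2\sum_{i<S}\|Fp_i\|^2$. This is at least $V_n/4$, because $\bar v_n-c_n=p_S+\alpha\sum_{i<S}p_i$.

Line 12 gives
$$\alpha\sum_\tau\langle\xi_\tau,c_n-v^*\rangle=2\langle F(c_{n+1}-c_n),F(c_n-v^*)\rangle,\qquad\|F(c_{n+1}-c_n)\|^2\le U_n/4.$$
Together these imply
$$\alpha\sum_\tau\langle\xi_\tau,v_\tau-v^*\rangle\ge\|F(c_{n+1}-v^*)\|^2-\|F(c_n-v^*)\|^2+\frac{U_n+V_n}4-\frac{\alpha^2}2\sum_\tau\|F\Delta_\tau\|^2.\tag{10}$$

Next let $\Omega_n=n(n+1)/16$ and $\delta_n=f(x_n)-f(v^*)$. For $n\ge1$,
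$$a_n=\Omega_n-\Omega_{n-1},\qquad\lambda_n=a_n/\Omega_n,\qquad a_n^2\le\Omega_n/4,\qquad x_n-z_n=\lambda_n(\bar v_n-c_n).$$
We use the standard inequalities for a convex function $h$ with 1-Lipschitz gradient [4, Th. 2.1.5]:
$$\tfrac12\|\rho(v)-\rho(z)\|^2\le f(v)-f(z)-\langle\nabla f(z),v-z\rangle\le\tfrac12\|F(v-z)\|^2.$$
Take $z=z_n$. Apply the upper bound at $v=x_n$, the lower bound at $v=x_{n-1}$, and convexity at $v=v^*$. This yields
$$\Omega_n\delta_n-\Omega_{n-1}\delta_{n-1}+\tfrac{\Omega_{n-1}}2\|\rho(z_n)-\rho(x_{n-1})\|^2\le\langle g_n,\bar v_n-v^*\rangle+V_n/8.$$
For $n\ge2$, inserting $\rho(x_{n-1})$ in the definition of $\zeta_n$ gives
$$\|\zeta_n\|^2\le\tfrac{\Omega_{n-1}}2\|\rho(z_n)-\rho(x_{n-1})\|^2+V_{n-1}/8.$$
Therefore
$$\sum_{n=1}^K\langle g_n,\bar v_n-v^*\rangle\ge\Omega_K\delta_K+\sum_{n=2}^K\|\zeta_n\|^2-\frac14\sum_{n=1}^KV_n.\tag{11}$$

Finally, $g_0-\nu=F^\top(\rho(0)-\rho(v^*))/8$. Monotonicity and Lipschitz continuity of $\nabla h$ give
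$$\langle g_0-\nu,\bar v_0-v^*\rangle\ge-\sqrt{QV_0}/8\ge-V_0/4-Q/64.\tag{12}$$
Since $z_0=c_0$ and $z_1=c_1$, we also have $\|\zeta_1\|^2\le U_0/256$. Thus
$$\sum_{n=2}^K\|\zeta_n\|^2+\frac14\sum_{n=0}^KU_n\ge E/5.$$
Sum (10) over $n=0,\dots,K$, add (11) and (12), and use $\|F(c_0-v^*)\|^2\le Q$. ∎

## Appendix B: Proof of Lemma 3

Fix a coordinate $j$ and suppress its index. Define $\sigma\ge0$ by
$$\sigma^2=\sum_{n=1}^K[F^\top\zeta_n]_j^2+\alpha\sum_\tau\xi_\tau^2.$$
We will prove
$$\sum_\tau\Big[(\gamma_\tau-\nu\mathbf 1\{\tau\le S\})(v_\tau-v^*)+\frac{J_\tau}{2\beta^2}\Big]\lesssim Sv^*\big(\sigma+|g_0-\nu|+\bar m\big).\tag{13}$$
The updates imply
$$w_\tau=m_\tau+\frac1T\sum_{l\le\tau}d_l,\qquad\sum_\tau e_\tau=T(\bar m-m_0).\tag{14}$$
By Cauchy–Schwarz, the sum of $|\xi_\tau|$ over any $S$ steps is at most $S\sigma$.

*1) Growth:* If $v_{\tau-1}=b$, then $u_\tau\le u_{\tau-1}$. Otherwise, $\theta_\tau\le\theta_{\tau-1}+w_{\tau-1}$ and $w_\tau\ge w_{\tau-1}$, so the exponent in line 10 increases by at most one. Thus $u_\tau\le\beta u_{\tau-1}$ and $|\Delta_\tau|\le\beta u_{\tau-1}$.

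*2) One-Step Inequality:* Let
$$\varphi(v)=\int_0^v\log_\beta(1+t/\varepsilon)\,dt.$$
On $[0,b]$, we have $0\le\varphi'\le T$ and $\varphi''(v)=1/((v+\varepsilon)\ln\beta)$. Line 10 minimizes $\Phi_\tau(v)=w_\tau\varphi(v)-\theta_\tau v$ on this interval. The growth bound and $w_{\tau-1}\ge m_{\tau-1}$ give
$$\Phi_{\tau-1}(v_\tau)-\Phi_{\tau-1}(v_{\tau-1})\ge J_\tau/(2\beta^2).$$
Consequently, $P_\tau=\Phi_\tau(v^*)-\Phi_\tau(v_\tau)\ge0$ satisfies
$$P_\tau-P_{\tau-1}\le(d_\tau+e_\tau)v^*+(\theta_\tau-\theta_{\tau-1})(v_\tau-v^*)-J_\tau/(2\beta^2).$$
The increment $\theta_\tau-\theta_{\tau-1}$ equals $-\gamma_\tau-d_\tau$ unless truncation at zero occurs. In that case the increment is larger and $v_\tau=0$. In either case,
$$\gamma_\tau(v_\tau-v^*)+\frac{J_\tau}{2\beta^2}\le P_{\tau-1}-P_\tau+(2d_\tau+e_\tau)v^*.\tag{15}$$

*3) Total Clipping:* Suppose that, throughout an interval of steps,
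$$d_\tau\le[\eta-w_{\tau-1}/2]_++[|\xi_\tau|-\sigma]_+\tag{16}$$
for some $\eta\ge0$. Then the sum of $d_\tau$ over that interval is at most $3T\eta+2T\sigma$.

To see this, note that the last terms in (16) sum to at most $\sum_\tau\xi_\tau^2/(4\sigma)\le2T\sigma$, and vanish if $\sigma=0$. Consider the last step in the interval with $w_{\tau-1}<2\eta$, if there is one. By (14), all earlier steps contribute at most $2T\eta$. The first term in (16) is at most $\eta$ at that step and is zero afterward. This proves the assertion.

Put $\Gamma=[-g_0]_+$. For $\tau\le S$, (16) holds with $\eta=\Gamma+\sigma$. Hence
$$\sum_{\tau\le S}d_\tau\le3T\Gamma+5T\sigma.\tag{17}$$

For later steps, define $Z_\tau=\theta_\tau+Tw_\tau\ge0$. Line 9 gives
$$Z_\tau-Z_{\tau-1}\ge-g_{n(\tau)}-\xi_\tau.\tag{18}$$
Suppose $d_\tau>0$ in outer iteration $n\ge1$. Then $v_{\tau-1}<b$, so $Z_{\tau-1}<2Tw_{\tau-1}$. The preceding $S$ steps belong to iterations $n-1$ and $n$, and
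$$g_{n-1}=\frac{a_{n-1}}{a_n}g_n-[F^\top\zeta_n]_j,\qquad\frac12\le\frac{a_{n-1}}{a_n}\le1.$$
If $g_n<0$, summing (18) over those steps gives $S(-g_n/2-2\sigma)\le2Tw_{\tau-1}$. Thus
$$-g_n\le w_{\tau-1}/2+4\sigma,$$
which also holds if $g_n\ge0$. Therefore (16) holds for all $\tau>S$ with $\eta=5\sigma$, and
$$\sum_{\tau>S}d_\tau\le17T\sigma.\tag{19}$$

*4) Proof of (13):* First suppose $\nu\ge0$. Then $\Gamma\le|g_0-\nu|$, and optimality on the box gives $\nu(v_\tau-v^*)\ge0$. Sum (15) and use $P_0\le Tm_0v^*$, (14), (17) and (19). This proves (13) in this case.

Now suppose $\nu<0$, so that $v^*=b$. For $\tau\le S$, the summand in (13) is at most
$$b\,(|g_0-\nu|+|\xi_\tau|+\bar m),$$
because $e_\tau(v_\tau-b)\le0$ and $J_\tau\le\beta\bar m b$. These steps therefore satisfy the required bound.

By (18) and nonnegativity, $Z_S\ge8T(\Gamma-\sigma)$. With (14) and (17), this gives
$$P_S\le b\,[Tw_S-\theta_S]_+=b\,[2Tw_S-Z_S]_+\le b\,(2T\bar m+18T\sigma).$$
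Summing (15) over $\tau>S$ and using (14) and (19) completes (13).

*5) Summation Over Coordinates:* Restore the coordinate indices. For each row $i$, put
$$E_i=\sum_n[\zeta_n]_i^2+\alpha\sum_\tau[Fq_\tau]_i^2.$$
Minkowski's inequality gives $\sigma_j\le\sum_iG_{ij}\sqrt{E_i}$. Since $\sum_iE_i=E$, (9) yields
$$\langle\sigma,v^*\rangle\le\sqrt{QE},\qquad\langle|g_0-\nu|,v^*\rangle\le Q/8,\qquad\langle\bar m,v^*+\varepsilon\rangle\le2\sqrt Q\,\|\bar s\|.$$
The left side of (13), summed over coordinates, equals
$$S\mathcal R+\mathcal G-\Big\langle\sum_\tau e_\tau,\,v^*+\varepsilon\Big\rangle.$$
Use $\sum_\tau e_\tau\le T\bar m$ and divide by $S$. ∎

## Appendix C: Proof of Lemma 4

Line 7 gives
$$e_\tau\le\beta^{-3}G^\top Gu_{\tau-1}\le m_{\tau-1}+e_\tau.\tag{20}$$
We have $e_1=0$. For $\tau\ge2$, the growth bound in Lemma 3 and (20) imply $e_\tau\le\beta(m_{\tau-1}+e_{\tau-1})$.

Consider one coordinate. If $u_\tau\ge u_{\tau-1}/2$, then $e_\tau u_{\tau-1}\le2e_\tau u_\tau$. Otherwise $m_{\tau-1}u_{\tau-1}\le4J_\tau$, and hence
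$$e_\tau u_{\tau-1}\le4\beta J_\tau+\beta e_{\tau-1}u_{\tau-1}.$$
Summing over coordinates and steps gives
$$X\triangleq\sum_\tau\langle e_\tau,u_{\tau-1}\rangle\le(2+\beta)\sum_\tau\langle e_\tau,u_\tau\rangle+4\beta\sum_{\tau,j}J_{\tau j}\le8\beta^3\mathcal G.\tag{21}$$

Apply the SQS inequality (2) to $F$, with weights $u_{\tau-1}$. By (20) and $|\Delta_\tau|\le\beta u_{\tau-1}$,
$$\sum_\tau\|F\Delta_\tau\|^2\le\beta^3\Big(\sum_{\tau,j}J_{\tau j}+\beta^2X\Big)\le(2\beta^5+8\beta^8)\mathcal G\le9T\mathcal G.$$

Finally, line 7 gives
$$\langle e_\tau,u_{\tau-1}\rangle=\beta^3\langle r_\tau,s_{\tau-1}+r_\tau\rangle\ge\beta^3T\langle s_\tau-s_{\tau-1},s_\tau\rangle\ge\frac{\beta^3T}2\big(\|s_\tau\|^2-\|s_{\tau-1}\|^2\big).$$
Summing and applying (21) proves the second assertion. ∎

## References

[1] D. Kim, S. Ramani, and J. A. Fessler, "Combining ordered subsets and momentum for accelerated X-ray CT image reconstruction," *IEEE Trans. Med. Imag.*, vol. 34, no. 1, pp. 167–178, 2015.

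[2] H. Erdoğan and J. A. Fessler, "Ordered subsets algorithms for transmission tomography," *Phys. Med. Biol.*, vol. 44, no. 11, pp. 2835–2851, 1999.

[3] D. Kim, D. Pal, J.-B. Thibault, and J. A. Fessler, "Accelerating ordered subsets image reconstruction for X-ray CT using spatially non-uniform optimization transfer," *IEEE Trans. Med. Imag.*, vol. 32, no. 11, pp. 1965–1978, 2013.

[4] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[5] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, pp. 153–175, 1992.

[6] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[7] J. Diakonikolas and G. Kornowski, "Nearly-tight oracle complexity of packing and covering linear programs," arXiv:2611.30805, 2026.

[8] J. Diakonikolas, C. Li, S. Padmanabhan, and C. Song, "A fast scale-invariant algorithm for non-negative least squares with non-negative data," arXiv:2203.03808, 2022.

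[9] J. Diakonikolas, M. Fazel, and L. Orecchia, "Fair packing and covering on a relative scale," *SIAM J. Optim.*, vol. 30, no. 4, 2020.

[10] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, pp. 1–8, 1981.

[11] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "What cannot be computed locally!" in *Proc. ACM PODC*, 2004, pp. 300–309.

[12] R. Bar-Yehuda, K. Censor-Hillel, and G. Schwartzman, "A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/(\epsilon\log\log\Delta))$ rounds," arXiv:1602.03713, 2016.

[13] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Inf. Comput.*, vol. 132, pp. 1–63, 1997.

[14] Y. Nesterov, "Primal-dual subgradient methods for convex problems," *Math. Program.*, vol. 120, pp. 221–259, 2009.

[15] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *J. Mach. Learn. Res.*, vol. 12, pp. 2121–2159, 2011.

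[16] A. Cutkosky, "Artificial constraints and hints for unbounded online learning," in *Proc. COLT*, 2019.

[17] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," *Comput. Optim. Appl.*, vol. 82, 2022.
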